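# The Transcendence Boundary: Matrix Interpretations of Step-Duplicating Recursion under Arbitrary Well-Founded Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

The free recursor

$$\mathrm{recur}(b,s,\mathrm{base})\to b,\qquad \mathrm{recur}(b,s,\mathrm{succ}(n))\to\mathrm{wrap}(s,\mathrm{recur}(b,s,n))$$

terminates, but no standard matrix interpretation proves this directly. We ask whether a different order on vectors could. We allow every finite dimension, every commutative coefficient ring, every carrier, and every well-founded order for which the affine operations are strictly monotone. A proof of this kind exists if and only if the ring contains an element transcendental over the integers, and then dimension one suffices. Integer, rational, and algebraic matrices therefore fail under every order, while a one-dimensional real interpretation with the coefficient $\pi$ succeeds.

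The negative half follows from a theorem about all rewrite systems over a finite signature with a constant. If the ring has no transcendental element, or the carrier is a convex set of real vectors, every such proof forces a weighted variable condition. The number of copies that rewriting can make of a subterm is then at most exponential in its depth, whatever the rest of the term may be.

We also classify the recursors whose wrapper takes any list of the three variables and the recursive call. With two or more recursive calls, no commutative ring admits such a proof.

## 1 Introduction

The step rule

$$\mathrm{recur}(b,s,\mathrm{succ}(n))\;\to\;\mathrm{wrap}(s,\mathrm{recur}(b,s,n))$$

spends one successor of its counter $n$ and produces one more copy of its payload $s$. Rahnama [14] studies which measures decrease across it. His affine and matrix barriers make the payload large until the extra copy outweighs the successor. For this to refute a measure, the order must respect some scalar that grows with the payload, and each of these barriers assumes such a scalar.

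A termination proof by interpretation carries no such obligation. It needs only a well-founded order that is preserved by the operations and decreases across the rules [17]. This freedom is substantial: with a suitable order on the integers, every terminating string rewriting system over a finite alphabet has a one-dimensional affine proof (Example 3.3). So the question arises whether matrices fail on the recursor because they are linear, or because vectors have been compared in too few ways.

The answer depends on the arithmetic of the coefficients.

> *The free recursor has a well-founded, strictly monotone, finite-dimensional affine algebra over a commutative ring $K$ if and only if $K$ contains an element transcendental over $\mathbb Z$* (Theorem 5.3).

One family of interpretations shows both sides. For a real number $\theta$, put

$$[\mathrm{base}]=0,\quad [\mathrm{succ}](n)=n+1,\quad [\mathrm{wrap}](s,y)=\theta s+y,\quad [\mathrm{recur}](b,s,n)=b+\theta s+n+1.\tag{1}$$

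At $\theta=\pi$, some natural-valued function of this single real value decreases on every ground rewrite step, in every context. At $\theta=3$, $22/7$, or $\sqrt{10}$, no such function exists, even with ordinal values. No other choice of algebraic coefficients helps, in any dimension.

Most of the work lies in the negative half. Some rational interpretations strictly decrease on every rewrite step (Section 5.3), so a search for a cycle of values cannot prove it. We must construct an infinite descent in an order about which we know only that the operations preserve it.

**Relation to prior work.** That duplication can defeat standard matrix interpretations [5] is familiar; Kop and Vale [8] point it out for a division rule. Rahnama [14] excludes natural matrices in every dimension under two hypotheses: both wrapper matrices have a positive diagonal entry at some coordinate, and the order tracks that coordinate. His theorem concerns root steps, where some hypothesis is unavoidable. We require decrease in all contexts, as a direct termination proof does, and then need neither hypothesis and no sign condition.

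Several authors have enlarged the supply of orders and carriers for matrix interpretations [3, 13, 15, 16], most recently Saito and Hirokawa with the lexicographic order. Each of these works studies specified families. We know of no earlier bound on copying that holds for all well-founded monotone orders.

**Contributions.**

1. **A variable condition for every order.** An affine algebra over a ring without transcendental elements, or on a convex real carrier, determines weights $w(p)\ge1$ on paths. They grow at most exponentially with the length of the path, and rewriting never increases the total weight of a variable (Theorem 4.1).
2. **The boundary for the free recursor.** The variable condition excludes all these algebras. One transcendental coefficient gives a proof in dimension one (Theorems 5.1–5.3).
3. **Every wrapper shape.** Recursors whose wrapper takes a list of variables and recursive calls fall into three classes. The first needs only characteristic zero, the second needs a transcendental element, and the third has no affine algebra (Theorem 6.1).

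**Table 1.** Affine algebras for recursors, with arbitrary finite dimension, carrier, and well-founded monotone order.

| Recursive calls in the wrapper | $b$ or $s$ is a wrapper argument | An affine algebra over a commutative ring $K$ exists |
|---|---|---|
| none | either way | iff $K$ has characteristic zero |
| one | no | iff $K$ has characteristic zero |
| one | yes | iff $K$ has a transcendental element |
| two or more | either way | never |

**Organization.** Sections 2 and 3 fix the tools and definitions. Section 4 proves the variable condition. Section 5 gives the barrier, the escape, and a countermodel for each premise. Section 6 treats the other wrapper shapes, and Section 7 discusses related work.

## 2 Background

Signatures are finite and contain a constant. In a rule, every variable of the right side occurs on the left. Rewriting is closed under substitutions and contexts.

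Rings are commutative and have a unit. An element of a ring is *transcendental* if it is a root of no nonzero integer polynomial. The rings $\mathbb Z$, $\mathbb Q$, and $\overline{\mathbb Q}$, and all rings of positive characteristic, have no transcendental element.

Besides standard linear algebra, Hilbert's basis theorem, and König's lemma, we use three classical results.

- **Amitsur–Levitzki** [1]. Any $d\times d$ matrices $Y_1,\dots,Y_{2d}$ over a commutative ring satisfy $\sum_\sigma\operatorname{sgn}(\sigma)\,Y_{\sigma(1)}\cdots Y_{\sigma(2d)}=0$, where $\sigma$ ranges over all permutations of $1,\dots,2d$.
- **Carathéodory.** Every point of the convex hull of $X\subseteq\mathbb R^r$ is a convex combination of affinely independent points of $X$.
- **Separation.** For disjoint nonempty convex sets $U_1,U_2\subseteq\mathbb R^r$, there are a nonzero linear functional $\lambda$ and a real $a$ with $\lambda\le a$ on $U_1$ and $\lambda\ge a$ on $U_2$.

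We write $\dot F$ for the linear part of an affine map $F$.

## 3 Preliminaries: affine algebras, paths, and term maps

**Definition 3.1 (Affine algebra).** An *affine interpretation* of dimension $d\ge1$ over $K$ assigns to each $m$-ary symbol $f$ an operation on $K^d$,

$$[f](x_1,\dots,x_m)=A_{f,1}x_1+\dots+A_{f,m}x_m+c_f,\qquad A_{f,i}\in K^{d\times d},\quad c_f\in K^d.$$

An *affine algebra for* a rewrite system $\mathcal R$ consists of such an interpretation, a carrier $\Lambda\subseteq K^d$ closed under its operations, and a well-founded strict partial order $\succ$ on $\Lambda$. We require that:

1. every operation is strictly monotone on $\Lambda$ in each argument;
2. every rule strictly decreases under every assignment of elements of $\Lambda$ to its variables.

The order need not be total, computable, or related to addition. We write $[t]$ for the value of a ground term $t$.

**Proposition 3.2 (Eliminating the order).** *For an affine interpretation and a system $\mathcal R$, the following are equivalent.*

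1. *Some carrier and order make the interpretation an affine algebra for $\mathcal R$.*
2. *Some function $\rho$ from $K^d$ to the ordinals satisfies $\rho([t])>\rho([t'])$ for every ground step $t\to t'$.*
3. *There is no infinite sequence of ground steps $t_i\to t_i'$ with $[t_i']=[t_{i+1}]$ for all $i$.*

*Proof.* Given (1), take the rank function of $\succ$, extended by zero outside the carrier. This gives (2), and (2) implies (3).

Given (3), let $\Lambda$ be the set of values of ground terms. Let $\succ$ be the transitive closure of the pairs $([t],[t'])$ arising from ground steps. It is well founded by (3). Closure of rewriting under contexts gives monotonicity, and closure under substitutions gives decrease of the rules. ∎

**Example 3.3 (Strings).** For unary symbols $a_1,\dots,a_m$ and one constant, interpret the constant by $0$ and put $[a_i](x)=(m+1)x+i$. Distinct ground terms have distinct values. Condition (3) is then termination itself, so every terminating system over this signature has an affine algebra of dimension one over $\mathbb Z$.

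A *path* is a word $p=(f_1,i_1)\cdots(f_h,i_h)$, where $i_j$ is an argument position of $f_j$. Its length is $|p|=h$, and its matrix is $A_p=A_{f_1,i_1}\cdots A_{f_h,i_h}$. Let $\mathrm{Path}_x(t)$ be the set of paths from the root of $t$ to occurrences of the variable $x$. The coefficient of $x$ in the interpretation of $t$ is

$$\sum_{p\in\mathrm{Path}_x(t)}A_p.\tag{2}$$

A *term map* is a map $\Lambda^k\to\Lambda$ defined by a term whose variables are exactly $x_1,\dots,x_k$. A variable may occur several times. Term maps are affine and strictly monotone in each argument.

## 4 The weighted variable condition

**Theorem 4.1 (Weighted variable condition).** *Let $\mathcal R$ have an affine algebra over $K$ with carrier $\Lambda$. Assume one of the following.*

- **(A)** *$K$ has no transcendental element.*
- **(C)** *$K=\mathbb R$ and $\Lambda$ is convex.*

*Then there are a constant $\gamma\ge1$ and a real function $w$ on paths, with $1\le w(p)\le\gamma^{|p|+1}$, such that*

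$$t\to^*t'\quad\Longrightarrow\quad\sum_{p\in\mathrm{Path}_x(t')}w(p)\;\le\sum_{p\in\mathrm{Path}_x(t)}w(p)$$

*for all terms $t,t'$ and every variable $x$. In particular, if $x$ occurs exactly once in $t$, at depth $h$, then $x$ occurs at most $\gamma^{h+1}$ times in every reduct of $t$.*

If $\mathcal R$ is empty or all arities are at most one, $w=1$ works. For the rest of this section, $\mathcal R$ is nonempty and some symbol has arity at least two.

The proof first finds a form of addition among the term maps. It then passes to a subset of the carrier on which the relevant maps are invertible. There, well-foundedness and addition yield linear functionals that respect the order, and these supply the weights.

### 4.1 Addition among the term maps

The first two lemmas hold over every commutative ring.

**Lemma 4.2 (Balanced sets of words).** *Let $M_0,M_1\in K^{d\times d}$, and write $M_p$ for the product along a binary word $p$. There are $k\ge1$ and disjoint nonempty sets $P,Q\subseteq\{0,1\}^k$ with*

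$$\sum_{p\in P}M_p=\sum_{p\in Q}M_p.$$

*Proof.* Choose $2d$ distinct binary words of a common length. Their concatenations in the $(2d)!$ possible orders are distinct. Let $P$ contain those given by even permutations, and $Q$ those given by odd permutations. The Amitsur–Levitzki identity gives the equality. ∎

**Lemma 4.3 (Sum maps).** *If some symbol has arity at least two, then for every $k\ge1$ an affine algebra has a term map of the form*

$$S_k(x_1,\dots,x_k)=B_k(x_1+\dots+x_k)+c_k.$$

*Proof.* Let $f$ have arity at least two, and apply Lemma 4.2 to $A_{f,1}$ and $A_{f,2}$. Build a complete binary tree from the first two arguments of $f$, with depth equal to the length of the words in $P\cup Q$. Put $x_1$ at the leaves in $P$, put $x_2$ at the leaves in $Q$, and fill all other leaves and arguments with a constant. By (2), the two variables have the same coefficient. This gives $S_2$.

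Composing $S_2$ with two copies of $S_k$ gives $S_{2k}$. Replacing surplus variables by a constant gives every other $k$. ∎

**Lemma 4.4 (Reduction to rational coefficients).** *Under (A), the system $\mathcal R$ has an affine algebra over $\mathbb Q$.*

*Proof.* Let $K_0$ be the subring generated by the finitely many coefficients. It is Noetherian, so its ideal of additive torsion elements is finitely generated. Hence some integer $N\ge1$ annihilates this ideal, which is the kernel of $K_0\to K_0\otimes\mathbb Q$.

The commutative $\mathbb Q$-algebra $K_0\otimes\mathbb Q$ is generated by finitely many algebraic elements, so it has finite dimension. The given formulas therefore define a finite-dimensional rational affine interpretation on $(K_0\otimes\mathbb Q)^d$. It assigns to a ground term $t$ the value $\iota[t]$, where $\iota$ is the natural map.

Put $H(x)=S_N(x,\dots,x)=NB_Nx+c_N$. If ground values $x,y$ satisfy $\iota x=\iota y$, then $N(x-y)=0$ and $H(x)=H(y)$. An infinite sequence of ground steps $t_i\to t_i'$ with $\iota[t_i']=\iota[t_{i+1}]$ would thus give

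$$H([t_i])\succ H([t_i'])=H([t_{i+1}])\qquad\text{for all }i,$$

which is impossible. In particular the new space is nonzero, since otherwise a single step could be repeated. Proposition 3.2 completes the proof. ∎

We may now assume that the coefficients lie in a field $\mathbb F$, where either $\mathbb F=\mathbb Q$, or $\mathbb F=\mathbb R$ and $\Lambda$ is convex.

### 4.2 The invertible core

Let $V$ be the direction space of the affine hull of $\Lambda$ over $\mathbb F$. The linear part of each unary term map sends $V$ into $V$. Choose a unary term map $Z$ for which $V_0=\dot ZV$ has the least possible dimension $r$, and put $X=Z(\Lambda)$.

The affine hull of $X$ has direction space $V_0$. Choose affine coordinates that identify this hull with $\mathbb F^r\subseteq\mathbb R^r$. From now on, convex hulls and interiors are taken in $\mathbb R^r$, and affine maps of $\mathbb F^r$ are extended to $\mathbb R^r$.

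Call an affine map of $\mathbb F^r$ *admissible* if it is invertible, sends $X$ into $X$, and preserves $\succ$ on $X$. The identity is admissible, and admissible maps are closed under composition.

**Lemma 4.5 (Core).**

1. *The order $\succ$ is nonempty on $X$, and $r\ge1$.*
2. *For every unary term map $F$, the map $Z\circ F$ restricts to an admissible map.*
3. *For every $k\ge1$, some map $T_k:X^k\to X$ is strictly monotone in each argument and has the form $B(x_1+\dots+x_k)+c$, with $B$ invertible over $\mathbb F$.*
4. *Every point of $\mathbb F^r\cap\operatorname{conv}X$ is the mean of a finite multiset of points of $X$.*

*Proof.* (1) A rule instance gives $u\succ v$ in $\Lambda$. Then $Zu\succ Zv$ in $X$, and these two points are distinct.

(2) The map sends $X$ into $X$ and preserves the order. Its linear part sends $V_0$ onto $\dot Z\dot F\dot ZV\subseteq V_0$. This space has dimension at least $r$, because $Z\circ F\circ Z$ is a unary term map. So it equals $V_0$.

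(3) Take $T_k=Z\circ S_k$. Its coefficient is invertible by (2), applied to $S_k$ with all variables but one replaced by a constant.

(4) If $\mathbb F=\mathbb R$, then $X$ is convex. If $\mathbb F=\mathbb Q$, apply Carathéodory's theorem. The barycentric coordinates of a rational point with respect to affinely independent rational points are rational, so we can clear denominators. ∎

### 4.3 From one numerical decrease to an infinite descent

Let $\Delta$ be the set of nonempty finite sums $\sum_j a_j(u_j-v_j)$, where the $a_j$ are positive rationals and $u_j\succ v_j$ in $X$. Let $\Omega$ be the interior of $\operatorname{conv}X$. Both sets are nonempty.

An admissible map $C$ cannot satisfy $x\succ Cx$ at a point of $X$, since iteration would give an infinite descent. The next lemma extends this observation to points that need not belong to the carrier, and to differences that need not come from one comparison.

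**Lemma 4.6 (Descent lemma).** *If $C$ is admissible and $x\in\Omega\cap\mathbb F^r$, then $x-Cx\notin\Delta$.*

*Proof.* For finite multisets of points of $X$, write $\mathbf x\sim\mathbf y$ if they have the same size and the same sum. Write $\mathbf x\rhd\mathbf y$ if

$$\mathbf x\sim\mathbf z\uplus\{u\}\quad\text{and}\quad\mathbf y\sim\mathbf z\uplus\{v\}$$

for some multiset $\mathbf z$ and some $u\succ v$. For multisets of size $k$, this implies $T_k(\mathbf x)\succ T_k(\mathbf y)$. Hence $\rhd$ is well founded. Applying $C$ to every element preserves $\sim$, because $C$ is affine. It also preserves $\rhd$, because $C$ is monotone.

Suppose $x-Cx\in\Delta$. Allowing repetitions, write

$$q\,(x-Cx)=\sum_{j=1}^m(u_j-v_j),\qquad u_j\succ v_j,$$

with positive integers $q$ and $m$. For a large integer $L$, put $k=qL>m$ and

$$x_i=x-\frac iL(x-Cx),\qquad z_i=\frac{kx_i-\sum_ju_j}{k-m}\qquad(0\le i\le L).$$

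The map $C$ is invertible and sends $\operatorname{conv}X$ into itself, so $Cx\in\Omega$. The segment from $x$ to $Cx$ is therefore a compact subset of $\Omega$, and it contains every $x_i$. The differences

$$z_i-x_i=\frac{mx_i-\sum_ju_j}{k-m}$$

tend to zero uniformly in $i$ as $L\to\infty$. Fix $L$ so large that every $z_i$ lies in $\Omega$.

By Lemma 4.5(4), each $z_i$ is the mean of a finite multiset. Let $h$ be a common multiple of the sizes of these multisets. By repetition, $z_i$ is the mean of a multiset $\mathbf z_i$ of size $h(k-m)$. Form $\mathbf x_i$ by adding to $\mathbf z_i$ exactly $h$ copies of each of $u_1,\dots,u_m$. Then $\mathbf x_i$ has size $hk$ and sum $hkx_i$.

For $i<L$, replace the added copies of $u_j$ by $v_j$, one at a time. The sum becomes

$$hkx_i-hq(x-Cx)=hkx_{i+1}.$$

Thus $\mathbf x_i\rhd^+\mathbf x_{i+1}$. Since $x_0=x$ and $x_L=Cx$, we also have $\mathbf x_L\sim C\mathbf x_0$. Consequently

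$$\mathbf x_0\;\rhd^+\;C\mathbf x_0\;\rhd^+\;C^2\mathbf x_0\;\rhd^+\;\cdots,$$

contrary to well-foundedness. ∎

### 4.4 Linear functionals that respect the order

Call a linear functional $\nu:\mathbb R^r\to\mathbb R$ a *gauge* if it is bounded below on $X$ and satisfies $\nu(u)\ge\nu(v)$ whenever $u\succ v$ in $X$. Sums of gauges are gauges. If $\nu$ is a gauge and $F$ is admissible, then $\nu\dot F$ is a gauge, since it differs from $\nu\circ F$ by a constant.

**Lemma 4.7 (An unbounded gauge).** *There is a finite set $\mathcal D$ of admissible maps with the following property. For every admissible $F$, there are $D\in\mathcal D$, a gauge $\nu$, and $y\in X$ such that the sequence $\nu((D\circ F)^my)$, $m\ge0$, is unbounded.*

*Proof.* **Step 1: the set $\mathcal D$.** Choose affinely independent points $y_0,\dots,y_r\in X$, and write $T_{2r+2}=B\sum_ix_i+c$. Let $\mathcal D$ consist of the maps

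$$D_j(x)=B\bigl(jx+(r+1-j)y_0+(y_0+\dots+y_r)\bigr)+c,\qquad1\le j\le r+1.$$

Each is obtained from $T_{2r+2}$ by fixing some arguments and identifying the others, so each is admissible.

If a nonzero linear functional $\lambda$ is bounded above on $X$, then

$$\sup\lambda(D_jX)<\sup\lambda(X).\tag{3}$$

Indeed, $\lambda B\ne0$, so $\lambda By_i<\lambda By_{i'}$ for some $i,i'$. Replacing one argument $y_i$ by $y_{i'}$ gives another point of $X$. This raises $\lambda$ by a positive amount that does not depend on $x$.

**Step 2: separation.** Fix an admissible $F$. The matrix $B\dot F$ has at most $r$ complex eigenvalues. Hence for some $j\in\{1,\dots,r+1\}$, the matrix $A=jB\dot F$ has no eigenvalue of modulus one. Put $C=D_j\circ F$, so that $\dot C=A$. Since $I-A$ is invertible, $C$ has a unique fixed point $z$, and the set

$$O=\{x-Cx:x\in\Omega\}$$

is nonempty, open, and convex.

The set $O$ is disjoint from $\operatorname{conv}\Delta$. Otherwise it would contain some $\delta\in\Delta$, because $\Delta$ is dense in its convex hull. The unique solution of $x-Cx=\delta$ lies in $\mathbb F^r$, so this would contradict Lemma 4.6.

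Separation gives $\lambda\ne0$ and a real $a$ with $\lambda\le a$ on $O$ and $\lambda\ge a$ on $\Delta$. As $\Delta$ is closed under positive rational scaling, $a\le0$ and $\lambda\ge0$ on $\Delta$. Since $X$ lies in the closure of $\Omega$, we obtain

$$\lambda(u)\ge\lambda(v)\ \text{ whenever }u\succ v,\qquad\lambda(Cx)\ge\lambda(x)\ \text{ for all }x\in X.\tag{4}$$

Iterating the second inequality gives

$$\lambda A^m(x-z)\ge\lambda(x-z)\qquad(x\in X,\ m\ge0).\tag{5}$$

**Step 3: a lower bound.** Right multiplication by $A$ splits the dual space into real invariant subspaces $E_-\oplus E_+$. They belong to the eigenvalues of modulus below and above one, respectively. Iterates tend to zero on $E_-$, and their norms tend to infinity at every nonzero point of $E_+$.

Suppose $\lambda\in E_-$. Letting $m\to\infty$ in (5) shows that $\lambda\le\lambda(z)$ on $X$. Then (4) and (3) give the contradiction

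$$\sup\lambda(X)\le\sup\lambda(CX)\le\sup\lambda(D_jX)<\sup\lambda(X).$$

Thus $\lambda\notin E_-$, and $\|\lambda A^m\|\to\infty$.

Let $\nu$ be a limit point of $\lambda A^m/\|\lambda A^m\|$. It is a nonzero element of $E_+$. If $u\succ v$, then $C^mu\succ C^mv$, so $\lambda A^m(u-v)\ge0$ by (4). Hence $\nu(u)\ge\nu(v)$. Dividing (5) by $\|\lambda A^m\|$ and passing to the limit gives $\nu(x)\ge\nu(z)$ on $X$. So $\nu$ is a gauge.

Finally, $\|\nu A^m\|\to\infty$, and the vectors $y_i-z$ span $\mathbb R^r$. For at least one $i$, the sequence

$$\nu(C^my_i)=\nu(z)+\nu A^m(y_i-z)$$

is therefore unbounded. ∎

The gauge in Lemma 4.7 depends on $F$. We now combine the gauges into one functional that serves all admissible maps.

**Lemma 4.8 (A uniform weight).** *There is a linear functional $\tau$ on real $r\times r$ matrices such that, for all admissible maps $F$ and $G$:*

1. *$\tau(\dot F)\ge1$;*
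2. *if $Fx\succeq Gx$ for every $x\in X$, then $\tau(\dot F)\ge\tau(\dot G)$.*

*Proof.* Choose gauges $\nu_1,\dots,\nu_e$ that form a basis of the span of all gauges. Put

$$\mu=\sum_i\nu_i,\qquad|v|=\sum_i|\nu_i(v)|.$$

Let $W$ be the quotient of $\mathbb R^r$ by the common kernel of the gauges. Then $|\cdot|$ is a norm on $W$, and every gauge is a functional on $W$. For admissible $F$, each $\nu_i\dot F$ is a gauge, so $\dot F$ acts on $W$.

Let $\Gamma\subseteq W$ be the set of limits of sequences $x_k/|x_k|$ with $x_k\in X$ and $|x_k|\to\infty$. It lies on the unit sphere. It is nonempty by Lemma 4.7 and compactness of that sphere. Every gauge is bounded below on $X$, and hence is nonnegative on $\Gamma$. Applying this to the gauges $\nu_i\dot F$ gives

$$|\dot Fv|=\mu(\dot Fv)\qquad(v\in\Gamma,\ F\text{ admissible}).\tag{6}$$

Choose $v_1,\dots,v_g\in\mathbb R^r$ whose classes belong to $\Gamma$ and form a basis of its span. Define the linear functional

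$$\tau_0(A)=\sum_{j=1}^g\mu(Av_j).$$

Since $\Gamma$ is bounded, some $\kappa\ge1$ bounds the absolute values of the coordinates of its elements in this basis. By (6), every admissible $F$ satisfies

$$|\dot Fv|\le\kappa\sum_j|\dot Fv_j|=\kappa\,\tau_0(\dot F)\qquad(v\in\Gamma).\tag{7}$$

Let $\beta\ge1$ bound the operator norms on $W$ of the maps $\dot D$, $D\in\mathcal D$. Put $\tau=\beta\kappa\tau_0$.

For (1), suppose $\tau(\dot F)<1$, and choose $\eta$ with $0\le\tau(\dot F)<\eta<1$. Let $D$ be supplied by Lemma 4.7 for $F$, and put $C=D\circ F$. By (7), $|\dot Cv|<\eta$ for all $v\in\Gamma$.

It follows that $|Cx|\le\eta|x|$ for all $x\in X$ with $|x|$ sufficiently large. Otherwise a sequence of counterexamples, after normalization, would have a limit point $v\in\Gamma$ with $|\dot Cv|\ge\eta$. On the remaining points of $X$, the value $|Cx|$ is bounded. So for some constant $c$,

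$$|Cx|\le\eta|x|+c\qquad(x\in X).$$

Every orbit of $C$ in $X$ is then bounded in $W$, and every gauge is bounded along it. This contradicts Lemma 4.7.

For (2), the hypothesis gives $\mu(Fx)\ge\mu(Gx)$ on $X$. Dividing by $|x|$ and passing to the limit gives $\mu(\dot Fv)\ge\mu(\dot Gv)$ on $\Gamma$. Sum this inequality over $v_1,\dots,v_g$. ∎

### 4.5 Proof of Theorem 4.1

For each path $p$, the matrix $A_p$ is the linear part of a unary term map: put the variable at the end of $p$ and a constant in every other argument. By Lemma 4.5(2), $(\dot ZA_p)|_{V_0}$ is the linear part of an admissible map. Define

$$w(p)=\tau\bigl((\dot ZA_p)|_{V_0}\bigr).$$

Lemma 4.8(1) gives $w(p)\ge1$. The number $w(p)$ is a fixed linear function of $A_p|_V$, which is a product of $|p|$ operators from a finite set. Hence $w(p)\le\gamma^{|p|+1}$ for some $\gamma\ge1$.

Let $t\to^*t'$. If $x$ does not occur in $t'$, the required inequality is immediate. Otherwise $x$ occurs in both terms. Replace all other variables by a constant, and let $F$ and $G$ be the unary term maps obtained from $t$ and $t'$. Then $Fa\succeq Ga$ for all $a\in\Lambda$, so $(Z\circ F)a\succeq(Z\circ G)a$ on $X$.

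Both $Z\circ F$ and $Z\circ G$ are admissible. By Lemma 4.8(2), equation (2), and linearity of $\tau$,

$$\sum_{p\in\mathrm{Path}_x(t)}w(p)=\tau\bigl((\dot Z\dot F)|_{V_0}\bigr)\;\ge\;\tau\bigl((\dot Z\dot G)|_{V_0}\bigr)=\sum_{p\in\mathrm{Path}_x(t')}w(p).$$

The bound on occurrences follows from the two bounds on $w$. ∎

## 5 Barrier and escape on the free recursor

Write $\overline k$ for $\mathrm{succ}^k(\mathrm{base})$.

### 5.1 The barrier

**Theorem 5.1 (Barrier for every order).** *A rewrite system containing the step rule has no affine algebra over a ring without transcendental elements. It also has no real affine algebra with a convex carrier.*

*Proof.* In $\mathrm{recur}(\mathrm{base},x,\overline k)$, the variable $x$ occurs once, at depth one. After $k$ applications of the step rule it occurs $k+1$ times. Theorem 4.1 would give $k+1\le\gamma^2$ for every $k$. ∎

By Proposition 3.2, every matrix interpretation with algebraic coefficients admits an infinite sequence of ground recursor steps in which each step begins at the value where the previous one ended. The same proof covers the usual multiplication rule $x\times\mathrm s(y)\to(x\times y)+x$.

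### 5.2 The escape

Let $\theta\in K$ be transcendental, so that elements of $\mathbb Z[\theta]$ are polynomials in a unique way. Put $\deg0=-\infty$. For $p,q\in\mathbb N[\theta]$, define $p\succ_\theta q$ to mean that

- $p\ne q$, and the nonzero coefficient of lowest degree in $p-q$ is positive; and
- $\deg p\ge\deg q$.

Both conditions are transitive. Along a descending chain the degrees are bounded by some $h$, and the coefficient vectors decrease lexicographically in $\mathbb N^{h+1}$. Hence $\succ_\theta$ is a well-founded strict order.

Both conditions are preserved by adding an element of $\mathbb N[\theta]$ and by multiplying by a nonzero one. Therefore an affine operation over $\mathbb N[\theta]$ is strictly monotone whenever all its argument coefficients are nonzero.

**Theorem 5.2 (Transcendental escape).** *If $\theta\in K$ is transcendental, interpretation (1) on $(\mathbb N[\theta],\succ_\theta)$ is an affine algebra for the free recursor. Moreover, some function $\rho:K\to\mathbb N$ satisfies $\rho([t])>\rho([t'])$ for every ground step $t\to t'$.*

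*Proof.* All argument coefficients are $1$ or $\theta$, so the operations are strictly monotone. The two rules become

$$b+\theta s+1\;\succ_\theta\;b,\qquad b+\theta s+n+2\;\succ_\theta\;b+2\theta s+n+1.$$

The differences are $1+\theta s$ and $1-\theta s$, and both have constant coefficient one. The degree does not increase in the first comparison and is unchanged in the second. This proves the first assertion.

Every path has coefficient $\theta^\ell$ for some $\ell$. A ground step from a term of value $p$ therefore leads to a value

$$p-\theta^\ell\pm\theta^{\ell+1}s,$$

where $s\in\mathbb N[\theta]$ and $\theta^\ell+\theta^{\ell+1}s\le p$ coefficientwise. For fixed $p$, there are finitely many such pairs $(\ell,s)$. The relation induced on values by ground steps is thus finitely branching and well founded. By König's lemma, the chains from each value have bounded length. Let $\rho$ give the greatest length, with $\rho=0$ on the rest of $K$. ∎

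The coefficient of $\theta^\ell$ counts the $\mathrm{succ}$ and $\mathrm{recur}$ symbols that lie inside exactly $\ell$ payload arguments. A step spends a symbol at one level and copies symbols only at deeper levels. Transcendence keeps all these counts separate within one number.

Theorems 5.1 and 5.2 together answer the opening question.

**Theorem 5.3 (Transcendence boundary).** *The free recursor has an affine algebra over a commutative ring $K$ if and only if $K$ contains a transcendental element. In that case it has one of dimension one.*

### 5.3 Each premise is used

Table 2 removes the premises of Theorem 5.1 one at a time. In every row $[\mathrm{base}]=0$ and $[\mathrm{succ}](n)=n+1$, and both recursor rules strictly decrease.

**Table 2.** Countermodels for the premises of the barrier.

| Premise removed | Carrier and order | $[\mathrm{wrap}](s,y)$ | $[\mathrm{recur}](b,s,n)$ |
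|---|---|---|---|
| Well-foundedness | $\mathbb Q_{\ge0}$, usual order | $s+y/2$ | $b+2s+n+1$ |
| Strict monotonicity | $\mathbb N$, usual order | $0$ | $b+n+1$ |
| Affine operations (example from [14]) | $\mathbb N$, usual order | $s+y+1$ | $(n+1)(s+b+2)$ |
| (A) or (C) | $\mathbb N[\pi]\subset\mathbb R$, $\succ_\pi$ | $\pi s+y$ | $b+\pi s+n+1$ |

In the first row, the step rule decreases the value by $(b+n+3)/2$, and all operations are strictly increasing. Every ground step in every context thus lowers a rational number, and the induced relation on values has no cycle. Theorem 5.1 shows that it still has an infinite chain.

The last row also shows that finite dimension is needed. Reading a polynomial as its coefficient sequence turns it into an infinite-dimensional interpretation by natural matrices.

The exponential bound in Theorem 4.1 is attained up to its base. The rule $\mathrm d(x)\to\mathrm{wrap}(x,x)$ has an affine algebra on $\mathbb N$ with $[\mathrm d](x)=2x+1$ and $[\mathrm{wrap}](x,y)=x+y$. The term $\mathrm d^h(x)$ has a reduct with $2^h$ copies of $x$.

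## 6 Transport: every wrapper shape

A *wrapper shape* is a finite list $\mathbf z=(z_1,\dots,z_m)$ whose entries are chosen from $b$, $s$, $n$, and the recursive call $\mathrm{recur}(b,s,n)$. Repetitions are allowed. Its recursor $\mathcal R_{\mathbf z}$ has the rules

$$\mathrm{recur}(b,s,\mathrm{base})\to b,\qquad\mathrm{recur}(b,s,\mathrm{succ}(n))\to\mathrm{wrap}(z_1,\dots,z_m).$$

Every $\mathcal R_{\mathbf z}$ terminates by the recursive path order with $\mathrm{recur}>\mathrm{wrap}$ [4]. The family includes the rules with several payload copies considered in [14], as well as the three-place wrapper used there for the recursor of System T.

**Theorem 6.1 (Classification of wrapper shapes).** *Let $\mathbf z$ contain $e$ recursive calls, and let $K$ be a commutative ring.*

1. *Suppose $e=0$, or $e=1$ and no entry is $b$ or $s$. Then $\mathcal R_{\mathbf z}$ has an affine algebra over $K$ if and only if $K$ has characteristic zero.*
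2. *Suppose $e=1$ and some entry is $b$ or $s$. Then $\mathcal R_{\mathbf z}$ has an affine algebra over $K$ if and only if $K$ contains a transcendental element.*
3. *If $e\ge2$, then $\mathcal R_{\mathbf z}$ has no affine algebra over $K$.*

*Dimension one suffices in every positive case.*

*Proof.* (1) Let $m_b,m_s,m_n$ count the entries equal to $b,s,n$. In characteristic zero, take $\mathbb N\subseteq K$ with its usual order. Interpret $\mathrm{base}$ by $0$ and $\mathrm{wrap}$ by the sum of its arguments, and put

$$[\mathrm{succ}](n)=(m_n+1)n+1,\qquad[\mathrm{recur}](b,s,n)=(m_b+1)b+(m_s+1)s+n+1.$$

The operations are strictly monotone, and the base rule decreases. The step rule decreases by $b+s+n+2$ when $e=0$, and by $1$ when $e=1$ and $m_b=m_s=0$.

In characteristic $N>0$, the term map $S_N(x,\dots,x)$ of Lemma 4.3 is constant. It cannot be strictly monotone for a nonempty order, so there is no affine algebra.

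(2) If $s$ is an entry, $\mathrm{recur}(\mathrm{base},x,\overline k)$ has a reduct with at least $k$ copies of $x$. If $b$ is an entry, the same holds for $\mathrm{recur}(x,\mathrm{base},\overline k)$. Theorem 4.1 excludes every ring without transcendental elements.

Conversely, let $\theta$ be transcendental, and let $z_j$ be the recursive call. On $(\mathbb N[\theta],\succ_\theta)$, put $[\mathrm{base}]=0$, $[\mathrm{succ}](n)=n+1$, and

$$[\mathrm{recur}](b,s,n)=(1+\theta)(b+s+n)+1,\qquad[\mathrm{wrap}](x_1,\dots,x_m)=x_j+\theta\sum_{i\ne j}x_i.$$

These operations are strictly monotone. Across the base rule, the difference is $1+\theta b+(1+\theta)s$. This is a nonzero element of $\mathbb N[\theta]$, so the rule decreases.

Across the step rule, the difference is $1+\theta-\theta\sum_{i\ne j}z_i$, which has constant coefficient one. The left side has degree $1+\max(0,\deg b,\deg s,\deg n)$, and the right side has at most this degree. So this rule decreases too.

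(3) Suppose an affine algebra exists. Choose two wrapper positions $i_0\ne i_1$ that hold recursive calls. Apply Lemma 4.2 to $M_0=A_{\mathrm{wrap},i_0}$ and $M_1=A_{\mathrm{wrap},i_1}$, obtaining $P,Q\subseteq\{0,1\}^k$. Read binary words as paths through these two positions, and put

$$u=\mathrm{recur}(\mathrm{base},\mathrm{base},\overline k),\qquad t=\mathrm{recur}(u,\mathrm{base},\overline k).$$

Unfolding the outer recursor of $t$ gives a term with $\mathrm{recur}(u,\mathrm{base},\mathrm{base})$ at every path in $\{0,1\}^k$. Apply the base rule at the paths in $P$, and call the result $t_1$. Then $t\to^+t_1$, and $t_1$ has

$$\mathrm{recur}(\mathrm{base},\mathrm{base},\overline k)\ \text{ at }P,\qquad\mathrm{recur}(u,\mathrm{base},\mathrm{base})\ \text{ at }Q.$$

Form $t_2$ by exchanging the counters of these subterms: put $\mathrm{base}$ in the counters at $P$ and $\overline k$ in the counters at $Q$. The value is unchanged, because

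$$[t_2]-[t_1]=\Bigl(\sum_{p\in Q}M_p-\sum_{p\in P}M_p\Bigr)A_{\mathrm{recur},3}\bigl([\overline k]-[\mathrm{base}]\bigr)=0.$$

The subterm of $t_2$ at any path in $Q$ is $t$ itself. Hence $[t_2]=C([t])$ for a unary term map $C$, and $[t]\succ[t_1]=C([t])$. Monotonicity gives the infinite descent

$$[t]\succ C([t])\succ C^2([t])\succ\cdots.$$

This contradicts well-foundedness. ∎

## 7 Related work

**Orders and carriers for matrix interpretations.** Matrix interpretations are due to Hofbauer and Waldmann [7] for strings, and to Endrullis, Waldmann, and Zantema [5] for terms. Courtieu, Gbedo, and Pons [3] admit further orderings, Neurauter and Middeldorp [13] compare orders defined by norms, and Waldmann [16] uses polyhedral carriers. Saito and Hirokawa [15] develop echelon-form matrices for the lexicographic order.

Theorem 4.1 applies to these constructions whenever they are used as strictly monotone algebras. It does not constrain weakly monotone reduction pairs in the dependency-pair framework. There, projection to the counter already proves termination of the recursor [14].

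**Coefficient domains.** Lucas [11] separates integer, rational, and real algebraic coefficients for polynomial interpretations. Under the standard real orders, compatibility with a finite system is a first-order condition on the coefficients, so transcendental coefficients can be replaced by algebraic ones; see [12]. Theorem 5.3 shows that this replacement fails when the carrier and order are unrestricted, even if the dimension may increase.

**Variable conditions.** Knuth–Bendix orders impose a variable condition by definition [9], and subterm coefficients give a weighted form of it [10]. Rahnama [14] uses these conditions to exclude such orders on the step rule. Theorem 4.1 derives a condition of this kind from affinity and well-foundedness. Its weights belong to whole paths and need not be products of scalar coefficients.

**Sources of the methods.** Gebhardt and Waldmann [6] used the Amitsur–Levitzki identity to obtain a dimension hierarchy for matrix proofs in string rewriting. Here it produces addition inside a tree interpretation. Restriction to an image of least rank is a standard device for matrix semigroups. Section 4.3 and the separation argument after it adapt the duality between repeatable sequences and linear rankings in vector addition systems; see, for example, [2]. The order $\succ_\theta$ uses the familiar device of combining a non-well-founded comparison with a nonincreasing bound, as in quasi-termination arguments [4].

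## 8 Conclusion

No choice of order gives a direct matrix proof for the free recursor with algebraic coefficients. Branching supplies addition, and addition together with well-foundedness forces a bound on copying that the recursor violates. A transcendental coefficient avoids this bound by storing arbitrarily many independent counts in one number. It handles every wrapper shape with one recursive call. With two calls, an exchange of counters defeats every affine algebra over every commutative ring.

Theorem 4.1 bounds copying and does not address derivation length. We leave open whether a finite system with a symbol of arity at least two and a rational affine algebra must have primitive recursive derivational complexity. Example 3.3 shows that the arity assumption would be necessary.
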